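# Jeffreys-prior penalty, entropy and the limits of shrinkage in binomial regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing a logistic likelihood by a positive power of the Jeffreys prior is known to shrink the fitted probabilities towards 1/2, in a sense that depends on the model matrix. This paper asks what shrinkage can be guaranteed for all model matrices. The joint empirical distribution of the maximum likelihood and penalized fitted probabilities satisfies one linear inequality. Every distribution that satisfies the inequality is shown to arise as a weak limit, even among models with two parameters, or among models with binary covariates. Hence a weakly continuous functional of the distribution of fitted probabilities is never increased by the penalty if and only if it is a non-increasing function of their mean entropy. The Euclidean distance of the fitted probabilities from 1/2, weighted by the binomial totals, can grow, and the sharp bound on the factor is approximately 1.027. Individual logits can grow much more. If all maximum likelihood probabilities lie in $[1/4,3/4]$, the largest possible reduced-bias logit grows linearly in the number of parameters, with slope approximately 0.155. For the probit, log-log, complementary log-log and cauchit links, every non-constant, continuously differentiable, additive measure of shrinkage fails on some data set.

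Keywords: *bias reduction*; *Bradley-Terry model*; *entropy*; *leverage*; *logit*; *penalized likelihood*

## 1 Introduction

A data set will consist of positive integer totals $m_1,\ldots,m_n$, responses $y_i\in\{0,\ldots,m_i\}$, and an $n\times p$ matrix $X$ of rank $p$ with rows $x_1,\ldots,x_n$. Write $N=\sum_i m_i$. In logistic regression the success probabilities are $\pi_i=G(\eta_i)$, where $\eta_i=x_i^\top\beta$ and $G(\eta)=1/(1+e^{-\eta})$. The log-likelihood is $l(\beta)=\sum_i\{y_i\log\pi_i+(m_i-y_i)\log(1-\pi_i)\}$. For a fixed $a>0$, we compare its maximizer $\hat\beta$ with a maximizer $\tilde\beta$ of

$$
l^\dagger(\beta)=l(\beta)+a\log|X^\top W(\beta)X|,\tag{1}
$$

where $W(\beta)$ is diagonal with elements $m_i\omega(\eta_i)$, and $\omega=G(1-G)$. The choice $a=1/2$ gives the reduced-bias estimator of Firth (1993).

Kosmidis and Firth (2021) studied finiteness and shrinkage of $\tilde\beta$, both of which had been seen numerically by Heinze and Schemper (2002); see also Ogawa and Tomo (2023) on the existence of a maximizer. The determinant in (1) is largest when all probabilities equal 1/2 (Chen et al., 2008). Kosmidis and Firth (2021, Theorem 2) proved that it is log-concave in the probabilities, and deduced that the penalized fit lies inside the convex contour through the maximum likelihood fit. They pointed out that this is not a statement about Euclidean distance. The contours depend on $X$.

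It is known that single coefficients can move away from zero, as happens when constants are added to a contingency table (Greenland, 2010). In the introductory table of Puhr et al. (2017), with 5 events out of 100 and 1 out of 5, bias reduction raises the odds ratio from 4.75 to 5.79. Both fitted probabilities in that table still move towards 1/2. The approximations of Cordeiro and McCullagh (1991) and Rigon and Aliverti (2023) describe the shrinkage when leverages are nearly balanced, and Kosmidis and Zietkiewicz (2023) examine the estimator empirically in high dimensions. Example 1 shows that, in general, a fitted probability can move a long way in the opposite direction.

**Example 1:** Consider a Bradley-Terry model (Bradley and Terry, 1952) for $2k$ teams, in which two chains of $k$ links lead from a top team to a bottom team. In the first chain, each team beats the next in a single game. In the second, each team beats the next in 8 games out of 9. Maximum likelihood assigns probability $9/10$ to the higher team on every link, for every $k$. In contrast, every global maximizer of (1) with $a=1/2$ assigns to one of the single games a logit of $k\log(17/9)+o(k)$. The fitted chance of an upset in that game therefore falls from one in ten to a value exponentially small in $k$. The proof is in Section S6.

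This paper determines how far the shrinkage theorem can be strengthened without conditions on $X$. The main result, Theorem 2, identifies all limiting scatterplots of penalized against maximum likelihood fitted probabilities. It implies that entropy is essentially the only continuous summary of their distribution for which shrinkage is guaranteed. It also gives the best constant in a Euclidean version of the shrinkage theorem. We then bound individual logits, with an asymptotically sharp constant when the maximum likelihood logits are at most $\log(1+1/a)$ in absolute value. Section 3 shows that the existence of a smooth additive measure of shrinkage characterizes the logit among smooth links.

Connections between penalization and entropy are not new. For convex penalties they follow from duality (Dudík et al., 2007), and Ghaffari et al. (2022) relate the Jeffreys-prior penalty in few-shot classification to a divergence from uniform class probabilities. The inequality in Theorem 1 is an elementary consequence of the adjusted score equations. The contribution here is its converse, together with the sharp bounds and the characterization of the logit link. All proofs are in the Supplementary Material.

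## 2 Logistic regression

### 2.1 Preamble

Hats and tildes indicate evaluation at $\hat\beta$ and $\tilde\beta$. For separated data, $\hat\pi$ denotes a limit of the fitted probabilities along a sequence that takes $l$ to its supremum. In either case $\sum_i(y_i-m_i\hat\pi_i)x_i=0$. Differentiation of (1) then shows that any stationary point $\tilde\beta$ satisfies

$$
\sum_i m_i(\hat\pi_i-\tilde\pi_i)x_i=2a\sum_i h_i(\tilde\pi_i-1/2)x_i .\tag{2}
$$

Here $h_i$ is the $i$th diagonal element of $X(X^\top WX)^{-1}X^\top W$ at $\tilde\beta$, so $0\le h_i\le1$ and $\sum_i h_i=p$.

The function (1) need not be concave. Our upper bounds hold for every stationary point, and our constructions apply to every global maximizer. All the constructions have finite maximum likelihood estimates.

### 2.2 Attainable fits

Let $D(s,t)=s\log(s/t)+(1-s)\log\{(1-s)/(1-t)\}$, and define

$$
R(s,t)=(s-t)\operatorname{logit}t=D(s,1/2)-D(t,1/2)-D(s,t).\tag{3}
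$$

The second equality is the three-point identity for Kullback-Leibler divergence; see Csiszár (1975).

**Theorem 1:** *Every stationary point of (1) satisfies $\sum_i m_iR(\hat\pi_i,\tilde\pi_i)\ge0$. Equivalently,*

$$
\sum_i m_iD(\tilde\pi_i,1/2)+\sum_i m_iD(\hat\pi_i,\tilde\pi_i)\le\sum_i m_iD(\hat\pi_i,1/2).
$$

Since $D(t,1/2)$ is $\log2$ minus the Bernoulli entropy, penalization never decreases the total entropy of the fit.

To state the converse, call $N^{-1}\sum_i m_i\delta_{(\hat\pi_i,\tilde\pi_i)}$ the *scatter distribution* of the two fits, where $\delta$ denotes a point mass. A distribution $\nu$ on $[0,1]^2$ is *attainable* if there is a sequence of data sets, with finite maximum likelihood estimates and $N\to\infty$, whose scatter distributions converge weakly to $\nu$ for every choice of global maximizers of (1).

Extend $R$ to the closed square by setting $R(0,0)=R(1,1)=0$, and $R=-\infty$ at the other points with $t\in\{0,1\}$. Let $\mathcal N$ be the set of distributions $\nu$ on $[0,1]^2$ such that

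$$
\int R(s,t)\,d\nu(s,t)\ge0.\tag{4}
$$

**Theorem 2:** *Fix $a>0$. Then*

*i) Every weak limit of scatter distributions belongs to $\mathcal N$.*

*ii) Every $\nu\in\mathcal N$ is attainable with $p=2$.*

*iii) Every $\nu\in\mathcal N$ is attainable with model matrices whose elements are all 0 or 1, with $p$ allowed to grow.*

*iv) A distribution $\nu$ is attainable with an intercept and two covariates if and only if $\nu\in\mathcal N$ and $\int(s-t)\,d\nu=0$.*

The models in ii) and iii) are not required to have an intercept. By Theorem 2, any weakly closed property that holds for all scatter distributions is a consequence of (4). The attainable set is the same for every $a>0$, however small.

A similar statement holds for numerical summaries. Let $\hat\mu$ and $\tilde\mu$ be the two marginals of the scatter distribution, and write $\mathcal D(\mu)=\int D(t,1/2)\,d\mu(t)$.

**Corollary 1:** *Fix $a>0$, and let $\Phi$ be a weakly continuous real function of distributions on $[0,1]$. Then $\Phi(\tilde\mu)\le\Phi(\hat\mu)$ for all data sets and all global maximizers of (1) if and only if $\Phi$ is a non-decreasing function of $\mathcal D$. The same holds if the data sets are restricted to $p=2$, or to model matrices with elements 0 and 1.*

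### 2.3 Euclidean distance

Corollary 1 rules out exact Euclidean shrinkage of the fitted probabilities. The failure is nevertheless small. Let $\lambda\in(1,2)$ be the unique solution of

$$
\frac{\lambda^2}{4(\lambda-1)}=\max_{0\le u<1}\{u^2+\lambda(1-u)\operatorname{artanh}u\},\tag{5}
$$

and let $C_*$ be the common value of the two sides. Numerically, $\lambda\approx1.630$, $C_*\approx1.054$ and $C_*^{1/2}\approx1.027$.

**Theorem 3:** *Fix $a>0$. Every stationary point of (1) satisfies*

$$
\sum_i m_i(\tilde\pi_i-1/2)^2\le C_*\sum_i m_i(\hat\pi_i-1/2)^2.\tag{6}
$$

*No smaller constant is valid, even for global maximizers in any one of the three classes of models in Theorem 2. If the squares are replaced by absolute $q$th powers, with $0<q<\infty$ and $q\ne2$, then no finite constant is valid in any of those classes.*

### 2.4 Individual observations

The constructions for Theorem 2 use a small proportion of observations whose maximum likelihood probabilities may be extreme. We now exclude such observations, and ask how large a single penalized logit can be. For $b>0$, let $\Lambda(b,p)$ be the supremum of $\max_i|\tilde\eta_i|$ over all data sets with $p$ parameters and $\max_i|\hat\eta_i|\le b$, and over their global maximizers of (1). Define

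$$
\kappa(b)=\max_{0\le t\le b}\,(b-t)\{(1+2a)G(t)-G(b)-a\}.\tag{7}
$$

Values of $t$ close to $b$ show that $\kappa(b)>0$.

**Theorem 4:** *Fix $a>0$ and $b>0$. Then*

*i) If $\max_i|\hat\eta_i|\le b$, every stationary point of (1) satisfies*

$$
\max_i|\tilde\eta_i|\le b+1+p(1+e^b)\kappa(b).
$$

*ii) If $b\le\log(1+1/a)$, then $\Lambda(b,p)/p\to(1+e^b)\kappa(b)$ as $p\to\infty$.*

For $a=1/2$ and $b=\log3$, the limit is approximately 0.155. Part ii) also applies to arbitrarily small $b$. For instance, all maximum likelihood probabilities can lie in $[0.49,0.51]$ while one reduced-bias probability approaches 1 exponentially fast in $p$.

## 3 Non-logistic link functions

Now let $G$ be a twice continuously differentiable bijection from $\mathbb R$ to $(0,1)$ with derivative $g>0$. In (1), take $\omega=g^2/\{G(1-G)\}$, and suppose that $\omega(\eta)\to0$ as $|\eta|\to\infty$. These conditions hold for the logit, probit, log-log, complementary log-log and cauchit links.

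Kosmidis and Firth (2021, §3.3) extend their determinant-based shrinkage to non-logistic links, with a link-dependent target in place of 1/2. One might therefore expect each link to have its own analogue of entropy. No smooth additive analogue exists, whatever the target.

**Theorem 5:** *Fix $a>0$, let $G$ be as above, and let $\phi$ be a non-constant, continuously differentiable function on $(0,1)$.*

*i) If $\operatorname{logit}G$ is affine and $\phi(t)=A+BD(t,1/2)$ with $B>0$, then*

$$
\sum_i m_i\phi(\tilde\pi_i)\le\sum_i m_i\phi(\hat\pi_i)\tag{8}
$$

*for every data set with an intercept and a finite maximum likelihood estimate.*

*ii) In every other case, there is a data set with an intercept, two covariates and a unique, finite maximum likelihood estimate, with the following property. When all responses and totals are multiplied by any sufficiently large integer, (8) fails at every global maximizer of (1).*

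The failure in ii) thus persists in the classical asymptotic setting of a fixed model matrix and increasing totals.

## 4 Illustration

The mechanism behind Theorem 2 ii) can be seen with two groups. Take covariate vectors $(1,0)$ and $(4,1)$, with 764 successes out of 1200 and 169 out of 170. The model is saturated, so maximum likelihood reproduces the observed proportions, and $\sum_i m_i(\hat\pi_i-1/2)^2\approx63.92$. If the second covariate is omitted, the fitted probabilities are $2/3$ and $16/17$, and the sum of squares rises to approximately 66.42.

Now multiply all counts by $r$, and add one success with covariate vector $(0,K)$. For large $K$, that success is predicted almost perfectly and has a negligible effect on $\hat\beta$. The penalty, however, gains about $2a\log K$ when the new linear predictor remains bounded, which requires the second coefficient to be near zero. Lemma 3 shows that, as $K\to\infty$ and then $r\to\infty$, the penalized fit for the two groups converges to the fit without the second covariate. The ratio of the two sums in (6) then approaches approximately 1.039.

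## 5 Concluding remarks

In logistic regression, the statement that the Jeffreys-prior penalty shrinks towards equiprobability is exact for entropy. It is correct to within about 2.7% for Euclidean distance between probabilities, and it can fail by an unbounded amount for individual logits. These are comparisons between two fits to the same data, and they make no claim about which fit is closer to the truth.

The sharpness results concern the worst case. The two-parameter construction uses a very large covariate value, and the binary construction uses many parameters. An iterative algorithm might also stop at a stationary point other than the global maximizer, although the upper bounds would still apply. We have not determined $\Lambda(b,p)$ asymptotically for $b>\log(1+1/a)$, and Theorem 5 does not cover non-additive summaries.

## References

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika* **39**, 324–345.

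Chen, M.-H., Ibrahim, J. G. and Kim, S. (2008). Properties and implementation of Jeffreys's prior in binomial regression models. *J. Am. Statist. Assoc.* **103**, 1659–1664.

Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. *J. R. Statist. Soc.* B **53**, 629–643.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Prob.* **3**, 146–158.

Dudík, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* **8**, 1217–1260.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* **80**, 27–38.

Ghaffari, S., Saleh, E., Forsyth, D. and Wang, Y.-X. (2022). On the importance of Firth bias reduction in few-shot classification. arXiv:2110.02529.

Greenland, S. (2010). Simpson's paradox from adding constants in contingency tables as an example of Bayesian noncollapsibility. *Am. Statistician* **64**, 340–344.

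Heinze, G. and Schemper, M. (2002). A solution to the problem of separation in logistic regression. *Statist. Med.* **21**, 2409–2419.

Kosmidis, I. and Firth, D. (2021). Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. *Biometrika* **108**, 71–82. arXiv:1812.01938.

Kosmidis, I. and Zietkiewicz, P. (2023). Jeffreys-prior penalty for high-dimensional logistic regression: A conjecture about aggregate bias. arXiv:2311.11290.

Lieb, E. H. and Yngvason, J. (1999). The physics and mathematics of the second law of thermodynamics. *Phys. Rep.* **310**, 1–96.

Ogawa, M. and Tomo, Y. (2023). Existence of Firth's modified estimates in binomial regression models. arXiv:2304.07484.

Puhr, R., Heinze, G., Nold, M., Lusa, L. and Geroldinger, A. (2017). Firth's logistic regression with rare events: accurate effect estimates and predictions? *Statist. Med.* **36**, 2302–2317.

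Rigon, T. and Aliverti, E. (2023). Conjugate priors and bias reduction for logistic regression models. arXiv:2202.08734.

# Supplementary material

## S1 Proof of Theorem 1

The inner product of (2) with $\tilde\beta$ gives

$$
\sum_i m_iR(\hat\pi_i,\tilde\pi_i)=2a\sum_i h_i(\tilde\pi_i-1/2)\tilde\eta_i .
$$

Each term on the right is non-negative. The equivalent form follows from (3). $\square$

## S2 Proof of Theorem 2

The extended function $R$ is bounded above and upper semicontinuous. At $(1,1)$ this follows from $R(s,t)\le(1-t)\operatorname{logit}t$ for $t\ge1/2$, and $(0,0)$ is symmetric. Hence $\mathcal N$ is weakly closed, and Theorem 1 gives i). The intercept component of (2) gives $|\sum_i m_i(\hat\pi_i-\tilde\pi_i)|\le ap$, which proves necessity in iv).

For the remaining assertions, we first approximate $\nu$ by a comparison between two nested maximum likelihood fits. We then add observations that make the penalty select the smaller model.

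**Lemma 1:** *Every $\nu\in\mathcal N$ is a weak limit of finitely supported distributions $\nu'=\sum_i f_i\delta_{(s_i,t_i)}$ on $(0,1)^2$, with $f_i>0$, such that $\int R\,d\nu'=0$, the vectors $(1,\operatorname{logit}t_i,\operatorname{logit}s_i)$ span $\mathbb R^3$, and $s_i-t_i$ takes both signs. If $\int(s-t)\,d\nu=0$, the same can be required of $\nu'$.*

*Proof.* Since $R$ is bounded above, (4) makes it integrable. By the strong law of large numbers, there are finitely supported $\nu_j\to\nu$, with $R$ finite at every atom, such that $\int R\,d\nu_j\to\int R\,d\nu$. Both limits are preserved if the atoms are moved slightly into the open square, with those at $(0,0)$ and $(1,1)$ moved along the diagonal.

We make three modifications, each by mixing in a mass that tends to zero. First, if $\int(s-t)\,d\nu=0$, mix in mass at $(1/4,1/2)$ or $(3/4,1/2)$ to make the mean of $s-t$ exactly zero. Second, mix in equal positive masses at $(3/4,2/3)$ and $(1/4,1/3)$, where $R>0$, to make the integral of $R$ positive. Third, mix in equal positive masses at $(1/2,t)$ and $(1/2,1-t)$. The value of $R$ at these points decreases continuously from 0 to $-\infty$ as $t$ goes from $1/2$ to 1, so some $t\in(1/2,1)$ makes the integral zero.

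The last two steps preserve a zero mean of $s-t$, and their atoms supply the rank and sign conditions. $\square$

A *weighted data set* has a matrix of full column rank $d$, weights $f_i>0$ and proportions $s_i\in(0,1)$. Its log-likelihood is

$$
\ell(\beta)=\sum_i f_i\{s_i\log\pi_i+(1-s_i)\log(1-\pi_i)\}.\tag{S1}
$$

For the logit link, $\ell$ is strictly concave and $\ell(\beta)\le-c\|\beta\|$ for some $c>0$. Its maximizer over a subspace therefore depends continuously on the weights, the proportions and the subspace.

Suppose that $\sum_i f_i=1$, and write $\beta=(\gamma,\theta)$, where $\theta$ is the last coefficient. Let $\beta^*=(\gamma^*,\theta^*)$ maximize $\ell$, and let $\beta^\circ$ maximize it subject to $\theta=0$. Call $\sum_i f_i\delta_{(\pi_i(\beta^*),\pi_i(\beta^\circ))}$ the *deletion distribution*.

**Lemma 2:** *Each $\nu'$ in Lemma 1 is a limit of deletion distributions with rational weights and proportions and $\theta^*>0$. The matrices can be chosen to have two columns. Alternatively, they can be chosen to have all elements 0 or 1. If $\int(s-t)\,d\nu'=0$, they can also be chosen to have three columns, the first being an intercept.*

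*Proof.* With rows $(\operatorname{logit}t_i,\operatorname{logit}s_i)$, we have $\beta^*=(0,1)$. The equation $\int R\,d\nu'=0$ is the score equation for $\beta^\circ=(1,0)$, so the deletion distribution is $\nu'$. If $\int(s-t)\,d\nu'=0$, adding an intercept changes neither fit. Rational approximation of the weights and proportions proves the first and last assertions.

For the binary case, let $\rho_i=f_i(s_i-t_i)$, and regard (S1) as a function of unrestricted linear predictors $\eta$. Its maximizer is $(\operatorname{logit}s_i)_i$. Its maximizer on the hyperplane $\rho^\top\eta=0$ is $(\operatorname{logit}t_i)_i$, because that point lies on the hyperplane and the gradient there is $\rho$. Also,

$$
\sum_i\rho_i\operatorname{logit}s_i=\sum_i f_i(s_i-t_i)(\operatorname{logit}s_i-\operatorname{logit}t_i)>0 .
$$

Perturb $f$, $s$ and $\rho$ separately to rational values, with $\sum_i f_i=1$ and every $\rho_i\ne0$. Small perturbations preserve both signs in $\rho$ and the inequality $\sum_i\rho_i\operatorname{logit}s_i>0$, and change the two maximizers arbitrarily little. Rescale $\rho$ to have integer elements.

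Split group $i$ into $|\rho_i|$ groups of equal weight and proportion $s_i$, and give each new group $j$ the sign $\epsilon_j$ of $\rho_i$. By symmetry and strict concavity, the maximizer on $\sum_j\epsilon_j\eta_j=0$ is constant within each original group. Splitting therefore leaves the joint distribution of the two fits unchanged.

Choose a spanning tree of the complete bipartite graph between the positive and negative groups. For each edge, take as a column the indicator of its two endpoints. These columns form a basis of the hyperplane $\sum_j\epsilon_j\eta_j=0$. Append the indicator of one positive group as the last column. The resulting binary matrix is square and non-singular, and $\theta=\sum_j\epsilon_j\eta_j$. In particular, $\theta^*>0$. $\square$

Fix a weighted data set from Lemma 2. For integers $r\ge2$ that clear all denominators, let the *base data* have $m_i=rf_i$ and $y_i=m_is_i$.

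**Lemma 3:** *Add to the base data one Bernoulli success with covariate vector $x_0=(z,K)$, where $z$ is fixed. For any $\varepsilon>0$, if $r$ is sufficiently large and then $K$ is sufficiently large, $\|\hat\beta-\beta^*\|<\varepsilon$ and every global maximizer of (1) satisfies $\|\tilde\beta-\beta^\circ\|<\varepsilon$.*

*Proof.* Fix $r$. The log-likelihood is $r\ell(\beta)+\log G(x_0^\top\beta)$. The second term is negative, and tends to zero at $\beta^*$ as $K\to\infty$. Thus $\ell(\hat\beta)\to\ell(\beta^*)$, and $\hat\beta\to\beta^*$.

Let $\mathcal I(\beta)$ be the information matrix of the base data, and $\mathcal I_1(\beta)$ its block for $\gamma$. Both are bounded in $\beta$. With $u=x_0^\top\beta$,

$$
|\mathcal I+\omega(u)x_0x_0^\top|=|\mathcal I|+\omega(u)\,x_0^\top\operatorname{adj}(\mathcal I)\,x_0=K^2\{\omega(u)|\mathcal I_1|+O(K^{-1})\},
$$

uniformly in $\beta$. Hence $K^{-2a}\exp l^\dagger(\beta)=F(\beta,x_0^\top\beta)+o(1)$ uniformly, where

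$$
F(\beta,u)=e^{r\ell(\beta)}|\mathcal I_1(\beta)|^a\,G(u)\,\omega(u)^a .
$$

This function is positive and continuous on $\mathbb R^{d+1}$, and vanishes at infinity. For any $(\gamma,u)$, comparison with the parameter value $(\gamma,(u-z^\top\gamma)/K)$ gives

$$
\liminf_{K\to\infty}F(\tilde\beta,x_0^\top\tilde\beta)\ge F((\gamma,0),u)>0 .
$$

It follows that $\tilde\beta$ and $x_0^\top\tilde\beta$ remain bounded, so $\tilde\theta\to0$. The same inequality shows that every limit point of $\tilde\gamma$ maximizes

$$
r\ell(\gamma,0)+a\log|r^{-1}\mathcal I_1(\gamma,0)| .
$$

The second term is bounded above and does not depend on $r$. All such maximizers therefore satisfy $\ell(\gamma,0)\ge\ell(\beta^\circ)-O(1/r)$, and so $(\gamma,0)\to\beta^\circ$ as $r\to\infty$. $\square$

The next lemma replaces the large covariate by a binary matrix with a large determinant. Let $L+1\ge4$ be a power of two. Index the rows and columns of an $L\times L$ matrix $S$ by the non-zero binary vectors of length $\log_2(L+1)$, and let each element be the inner product of its indices modulo 2. This is Sylvester's classical construction. Every column sums to $(L+1)/2$, and

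$$
SS^\top=\tfrac14(L+1)(I_L+\mathbf 1\mathbf 1^\top).\tag{S2}
$$

**Lemma 4:** *Take $L$ copies of the base data, with separate parameters $\beta_j=(\gamma_j,\theta_j)$. Add $L$ Bernoulli successes with linear predictors $\zeta=S(\theta_1,\ldots,\theta_L)^\top$. For any $\varepsilon>0$, if $r$ is sufficiently large and then $L$ is sufficiently large, the following holds for every global maximizer of (1): all but at most $\varepsilon L$ copies have $\|\hat\beta_j-\beta^*\|<\varepsilon$ and $\|\tilde\beta_j-\beta^\circ\|<\varepsilon$.*

*Proof.* Below, $c\in(0,1]$ and $C\ge1$ denote constants that do not depend on $r$ or $L$, and may change between occurrences.

When every $\beta_j=\beta^*$, all elements of $\zeta$ are positive. Comparison of likelihoods gives

$$
L^{-1}\sum_j\{\ell(\beta^*)-\ell(\hat\beta_j)\}\le(\log2)/r,
$$

which proves the assertion about $\hat\beta_j$.

The information matrix is $B+Z^\top\Omega Z$. Here $B$ is the block-diagonal information from the copies, $Z$ is $S$ padded with zero columns, and $\Omega=\operatorname{diag}\{\omega(\zeta_k)\}$. Let $L_1$ be the number of $k$ with $|\zeta_k|>\log L$. The eigenvalues of $B$ are at most $Cr$, and $\omega(\zeta)\le e^{-|\zeta|}$. Hadamard's inequality gives

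$$
\begin{aligned}
|B+Z^\top\Omega Z|&\le(Cr)^{dL}\,|I_L+\Omega^{1/2}SS^\top\Omega^{1/2}|\\
&\le(Cr)^{dL}\prod_k\{1+L\omega(\zeta_k)\}\le(Cr)^{dL}\,2^L\,L^{L-L_1}.
\end{aligned}
$$

When every $\beta_j=\beta^\circ$, we have $\zeta=0$ and the eigenvalues of $B$ are at least $c$. By (S2), the determinant is then at least

$$
c^{dL}|I_L+SS^\top/4|\ge c^{dL}(L/16)^L .
$$

The added observations contribute $-L\log2$ to the log-likelihood at that point, and a negative amount everywhere. Every global maximizer therefore satisfies

$$
r\sum_j\{\ell(\beta^\circ)-\ell(\tilde\beta_j)\}+aL_1\log L\le CL\log r.\tag{S3}
$$

Fix $r$ and let $L\to\infty$. Since $\ell\le0$, (S3) implies $L_1=o(L)$. Since $\ell(\beta)\le-c\|\beta\|$, it also implies $\sum_j|\tilde\theta_j|\le CL$, and hence $|\tilde\zeta_k|\le CL$ for every $k$. Consequently,

$$
\tfrac12(L+1)\Big|\sum_j\tilde\theta_j\Big|=\Big|\sum_k\tilde\zeta_k\Big|\le L\log L+CLL_1=o(L^2),
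$$

so the mean of the $\tilde\theta_j$ tends to zero.

Let $\xi=\partial\ell/\partial\theta$ at $\beta^\circ$, and put $E(\beta)=\ell(\beta^\circ)+\xi\theta-\ell(\beta)$. This strictly convex function has minimum zero at $\beta^\circ$, and is bounded away from zero outside any neighbourhood of that point. By (S3),

$$
L^{-1}\sum_jE(\tilde\beta_j)\le C(\log r)/r+o(1).
$$

Markov's inequality completes the proof. $\square$

In Lemmas 3 and 4, the added observations make up a proportion $1/(r+1)$ of all trials. The scatter distributions thus approach the deletion distribution. Use Lemma 3 with $z=0$ for ii), Lemma 4 for iii), and Lemma 3 with $z=(1,0)$ for iv). Weak convergence is metrizable, so a diagonal choice in Lemmas 1 and 2 completes the proof of Theorem 2. $\square$

## S3 Proof of Corollary 1

Sufficiency follows from Theorem 1. For necessity, we recover the ordering by entropy from a succession of permitted steps, much as in axiomatic thermodynamics (Lieb and Yngvason, 1999).

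By Theorem 2 and continuity, the value of $\Phi$ at the second marginal of any $\nu\in\mathcal N$ is at most its value at the first. For $\pi\in(0,1)^n$, let $\Phi(\pi)$ and $\mathcal D(\pi)$ refer to the empirical distribution of the coordinates. Suppose that $\pi(u)$, $0\le u\le1$, is a continuously differentiable path along which $\mathcal D$ has negative derivative. Uniformly in $u\in[\varepsilon,1]$,

$$
n^{-1}\sum_iR\{\pi_i(u-\varepsilon),\pi_i(u)\}=-\varepsilon\,\frac{d}{du}\mathcal D\{\pi(u)\}+o(\varepsilon),
$$

which is positive for small $\varepsilon$. Subdividing the path gives $\Phi\{\pi(1)\}\le\Phi\{\pi(0)\}$. The same holds for a finite concatenation of such paths.

It remains to show that $\mathcal D(\mu_0)\ge\mathcal D(\mu_1)$ implies $\Phi(\mu_0)\ge\Phi(\mu_1)$. If $\mathcal D(\mu_1)=0$, then $\mu_1=\delta_{1/2}$ and $\mu_0\otimes\mu_1\in\mathcal N$, which suffices.

Otherwise, choose $\alpha,\alpha'\in(0,1)^n$ whose empirical distributions tend to $\mu_0$ and $\mu_1$ as $n\to\infty$. Join $\alpha$ to $\alpha'$ by a piecewise linear path $\pi(u)$ that changes one coordinate at a time, beginning with those for which $D(\alpha_i',1/2)\ge D(\alpha_i,1/2)$. Over the vertices of this path, $\mathcal D$ first rises and then falls. One coordinate contributes at most $(\log2)/n$, so throughout the path

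$$
\mathcal D\ge d_n:=\min\{\mathcal D(\alpha),\mathcal D(\alpha')\}-(\log2)/n .
$$

For large $n$, $d_n>1/n$. Contract $\pi(u)$ towards $(1/2,\ldots,1/2)$ until $\mathcal D=d_n-u/n$. Away from that centre, $\mathcal D$ has positive derivative along rays, so the contracted path is piecewise continuously differentiable by the implicit function theorem. Precede it by the radial segment from $\alpha$ to its starting point. We obtain $\Phi(\alpha)\ge\Phi(\alpha'')$, where $\alpha''$ is the contraction of $\alpha'$ with $\mathcal D(\alpha'')=d_n-1/n$.

By convexity, the contraction factor is at least $\mathcal D(\alpha'')/\mathcal D(\alpha')$, which tends to 1. The empirical distribution of $\alpha''$ therefore tends to $\mu_1$, and continuity gives the result. $\square$

## S4 Proof of Theorem 3

The left side of (5) decreases strictly from infinity to 1 on $(1,2)$. The expression being maximized tends to 1 as $u\to1$, and exceeds 1 for $u$ near 1. Its maximum is therefore attained at some $u_*\in(0,1)$ and exceeds 1. The maximum is also bounded, continuous and increasing in $\lambda\in(1,2)$, so (5) has exactly one solution.

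Put $v=2s-1$ and $u=2t-1$, so that $R(s,t)=(v-u)\operatorname{artanh}u$. We claim that

$$
u^2+\lambda(v-u)\operatorname{artanh}u\le C_*v^2\qquad(|u|<1,\ |v|\le1).\tag{S4}
$$

By symmetry, assume $u\ge0$. If $v\le u$, then $\operatorname{artanh}u\ge u$ bounds the left side by

$$
\lambda uv-(\lambda-1)u^2\le\frac{\lambda^2v^2}{4(\lambda-1)}=C_*v^2 .
$$

If $v>u$, put $z=u/v$. Convexity gives $\operatorname{artanh}u\le v\operatorname{artanh}z$, so the left side is at most $v^2\{z^2+\lambda(1-z)\operatorname{artanh}z\}\le C_*v^2$. Summing (S4) with weights $m_i$ and using Theorem 1 proves (6).

For sharpness, let $\rho=\lambda/\{2(\lambda-1)\}>1$, and consider the points $(v,u)=(1,u_*)$ and $(\varepsilon,\rho\varepsilon)$. Equality holds in (S4) at the first, and holds up to $O(\varepsilon^4)$ at the second. Since $R$ is positive at the first point and negative at the second, some mixture $\nu$ of the two has $\int R\,d\nu=0$. For that mixture,

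$$
\int u^2\,d\nu=C_*\int v^2\,d\nu-O(\varepsilon^4),\qquad\int v^2\,d\nu\ge\varepsilon^2 .
$$

Averaging $\nu$ with its reflection under $(v,u)\mapsto(-v,-u)$ preserves these integrals and makes the mean of $s-t$ zero. By Theorem 2, the result is attainable in all three classes. Letting $\varepsilon\to0$ proves sharpness.

For $q<2$, use instead the points $(v,u)=(0,\varepsilon)$ and $(1/2,1/4)$. For $q>2$, use $(2\varepsilon,\varepsilon)$ and $(0,1/2)$. In each case $\int R\,d\nu=0$ when the second point has a suitable mass of order $\varepsilon^2$. The ratio $\int|u|^q\,d\nu/\int|v|^q\,d\nu$ is then of order $\varepsilon^{-|q-2|}$. Symmetrize and apply Theorem 2 as before. $\square$

## S5 Proof of Theorem 4

For i), the inner product of (2) with $\hat\beta-\tilde\beta$ gives $\sum_iT_i=0$, where

$$
T_i=(\hat\eta_i-\tilde\eta_i)\{2ah_i(\tilde\pi_i-1/2)-m_i(\hat\pi_i-\tilde\pi_i)\}.
$$

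Since $m_i\ge1\ge h_i$ and $G$ is increasing, $T_i\le h_iF(\hat\eta_i,\tilde\eta_i)$, where now

$$
F(z,t)=(z-t)\,[\,2a\{G(t)-1/2\}-\{G(z)-G(t)\}\,].
$$

We have $F(z,t)\le\kappa(b)$ whenever $|z|\le b$. To see this, assume $t\ge0$ by symmetry. If $z\le t$, then $F\le0$. If $z>t$, translate both arguments upwards until $z=b$. This increases $F$, because $G$ is increasing and concave on $[0,\infty)$, and (7) then applies.

It follows that $-T_j\le p\kappa(b)$ for every $j$. If $\tilde\eta_j=b+x$ with $x>0$, then

$$
-T_j\ge x\{G(b+x)-G(b)\}\ge\frac{x(1-2e^{-x})}{1+e^b}\ge\frac{x-1}{1+e^b}.
$$

Negative logits are treated symmetrically, which proves i).

For ii), only a lower bound is needed. Since $\kappa$ is continuous and $\Lambda$ is non-decreasing in $b$, we may assume that $s=G(b)$ is rational. Let $t\in(0,b)$ attain the maximum in (7), and define $c$ by

$$
c(1-s)=(1+2a)G(t)-s-a .
$$

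Then $c>0$ and $c(b-t)=(1+e^b)\kappa(b)$. The restriction on $b$ gives $G(t)<(1+a)/(1+2a)$, so $c<1$.

Let $q=p-1$, take parameters $\gamma_1,\ldots,\gamma_q,\theta$, and write $\Gamma=\sum_{i=1}^q(\theta-\gamma_i)$. For a large integer $M$ such that $Ms$ is an integer, use the following data.

| Linear predictor | Response | Total |
|---|---|---|
| $\eta_i=\gamma_i\quad(i=1,\ldots,q)$ | $1$ | $1$ |
| $\eta_0=\theta+c\Gamma$ | $1$ | $1$ |
| $\eta_A=\theta$ | $Ms-p$ | $M-p$ |
| $\eta_B=2(1-c)(1-s)\Gamma/M$ | $M$ | $M$ |

When all parameters equal $b$, the scores for $\gamma_i$ and $\theta$ are, respectively,

$$
(1-s)\{1-c-(1-c)\}=0,\qquad(1-s)\{1+cq-p+(1-c)q\}=0 .
$$

This point is therefore $\hat\beta$, and all maximum likelihood logits are $b$ or 0.

First let $M\to\infty$ with $p$ fixed. The likelihood depends on $y$ only through $X^\top y$, so each $y_i$ can be replaced by $m_i\hat\pi_i$. With $\ell_s(\eta)=s\eta-\log(1+e^\eta)$, the log-likelihood is, up to a constant,

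$$
\sum_{i=0}^q\ell_s(\eta_i)-(M-p)D\{s,G(\theta)\}-MD\{1/2,G(\eta_B)\}.
$$

The first sum tends to $-\infty$ as $\|\beta\|\to\infty$. The other two terms are non-positive, and the last tends to zero locally uniformly. The information determinant divided by $M$ converges uniformly to the bounded function $\omega(\theta)\Delta$, where, with $\omega_i=\omega(\eta_i)$,

$$
\Delta=|\operatorname{diag}(\omega_1,\ldots,\omega_q)+c^2\omega_0\mathbf 1\mathbf 1^\top|=\prod_{i=1}^q\omega_i+c^2\sum_{j=1}^q\ \prod_{0\le i\le q,\ i\ne j}\omega_i .\tag{S5}
$$

Comparison with points having $\theta=b$ shows that global maximizers of (1) remain bounded and that $\tilde\theta\to b$. It also shows that their limit points maximize

$$
Q(\gamma)=\sum_{i=0}^q\ell_s(\eta_i)+a\log\Delta,\qquad\eta_0=b+c\sum_{i=1}^q(b-\gamma_i).
$$

We now locate the maximizers of $Q$ for large $p$. Put $s'=s+c(1-s)\in(0,1)$. The identity $\ell_s(\eta_0)=\log G(\eta_0)-(1-s)\eta_0$ gives, after removal of a constant,

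$$
Q(\gamma)=\log G(\eta_0)+\sum_{i=1}^q\ell_{s'}(\gamma_i)+a\log\Delta .
$$

The function $U=\ell_{s'}+a\log\omega$ is strictly concave, and the definition of $c$ gives $U'(t)=0$. Keeping only the first term of (S5) gives $Q(t,\ldots,t)\ge qU(t)-\log2$.

At a maximizer of $Q$, bound (S5) by $p$ times its largest term, and let $j\in\{0,\ldots,q\}$ be the index omitted from that term. Since $G$, $\omega$ and $c$ are at most 1, comparison with $(t,\ldots,t)$ gives

$$
\sum_{1\le i\le q,\ i\ne j}\{U(t)-U(\gamma_i)\}-\ell_{s'}(\gamma_j)=O(\log p),\tag{S6}
$$

where the last term on the left is absent if $j=0$. All contributions to the left side are non-negative. If $j\ge1$, then $-\ell_{s'}(\gamma_j)\ge\min(s',1-s')|\gamma_j|$, so $\gamma_j=O(\log p)$. By concavity, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$
|x-t|\le\varepsilon+C_\varepsilon\{U(t)-U(x)\}\qquad(x\in\mathbb R).\tag{S7}
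$$

Hence $\sum_i|\gamma_i-t|=o(p)$, uniformly over maximizers of $Q$. Thus $\eta_0=pc(b-t)+o(p)$, and taking $M$ sufficiently large for each $p$ proves ii). $\square$

## S6 Proof for Example 1

Let $\eta_i$ be the difference in ability along link $i$. The only constraint is that the sums over the two chains agree. At $\eta_i=\log9$ the residuals are $1/10$ on the first chain and $-1/10$ on the second, so the score equations hold.

By the matrix-tree theorem, the information determinant is $\sum_j\prod_{i\ne j}m_i\omega(\eta_i)$. Let $l_i$ be the log-likelihood of link $i$, and put $U_i=l_i+\frac12\log(m_i\omega)$. This strictly concave function is maximized at $t_i=\log3$ on the first chain, and at $t_i=\log(17/3)$ on the second.

Set $\eta_i=t_i$ on all links except one in the first chain. The constraint gives that link the positive logit $\log3+k\log(17/9)$. Hence $\max l^\dagger\ge\sum_iU_i(t_i)-O(1)$.

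At a global maximizer, let $j$ index the largest term of the determinant. As in (S6),

$$
\sum_{i\ne j}\{U_i(t_i)-U_i(\tilde\eta_i)\}-l_j(\tilde\eta_j)=O(\log k),
$$

and (S7) gives $\sum_{i\ne j}|\tilde\eta_i-t_i|=o(k)$. If $j$ were in the second chain, the constraint would force $\tilde\eta_j=-k\log(17/9)+o(k)$. Then $-l_j(\tilde\eta_j)$ would be of order $k$, a contradiction for large $k$. So $j$ is in the first chain, and $\tilde\eta_j=k\log(17/9)+o(k)$. $\square$

## S7 Proof of Theorem 5

If $\operatorname{logit}G$ is affine and the model has an intercept, both sets of fitted probabilities coincide with those for the logit link. Part i) then follows from Theorem 1.

For ii), use weighted data sets (S1) with link $G$, without requiring the weights to sum to one. Call such a data set *regular* if $\ell$ has a unique maximizer $\hat\beta$ and $J=-\nabla^2\ell(\hat\beta)$ is positive definite. We have $\ell(\beta)\to-\infty$ as $\|\beta\|\to\infty$, locally uniformly in the weights and proportions. Regularity is therefore preserved under small changes to them, and $\hat\beta$ and $J$ vary continuously.

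Put $\psi=\phi\circ G$, $\sigma=g/\{G(1-G)\}$ and $\chi=\omega'/\omega$. At $\hat\beta$, define

$$
\mathcal I=\sum_if_i\omega(\eta_i)x_ix_i^\top,\qquad c=\sum_if_i\psi'(\eta_i)x_i,\qquad P=\nabla\log|\mathcal I|=\sum_ih_i\chi(\eta_i)x_i .
$$

For regular data with rational weights and proportions, take $m_i=rf_i$ and $y_i=m_is_i$. Up to a constant, (1) is $r\ell+a\log|\mathcal I(\beta)|$, and the second term is bounded above. All global maximizers therefore tend to $\hat\beta$ as $r\to\infty$. The stationarity equation gives $r(\tilde\beta-\hat\beta)\to aJ^{-1}P$, and hence

$$
\sum_im_i\{\phi(\tilde\pi_i)-\phi(\hat\pi_i)\}\to a\,c^\top J^{-1}P .
$$

Suppose that no data set with the property in ii) exists. By rational approximation, every regular weighted data set with an intercept and two covariates then satisfies

$$
c^\top J^{-1}P\le0.\tag{S8}
$$

We show that this forces the case in i).

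Take regular data with $\hat\beta=(0,1,0)^\top$. Since $\omega$ is not constant, there is an $\eta_0$ with $\chi(\eta_0)\ne0$. Add the row $(1,\eta_0,K)$, with proportion $G(\eta_0)$ and weight $|K|^{-5/2}$. Its log-likelihood is maximized at $\hat\beta$, so the enlarged data are regular with the same maximizer.

As $|K|\to\infty$, the quantities $\mathcal I$, $J$ and $c$ tend to their original values. With $e_3=(0,0,1)^\top$, the new leverage is asymptotic to $|K|^{-1/2}\omega(\eta_0)e_3^\top\mathcal I^{-1}e_3$. Thus $|K|^{-1/2}P$ tends to a non-zero multiple of $e_3$, whose sign changes with that of $K$. Applying (S8) for both signs shows that the original data satisfy

$$
c^\top J^{-1}e_3=0.\tag{S9}
$$

First apply (S9) with three distinct values $\eta_i$, rows $x_i=(1,\eta_i,\eta_i^2)$ and proportions $G(\eta_i)$. Here $J=\mathcal I$, and $\mathcal I^{-1}c$ is the coefficient vector of the quadratic that interpolates $\psi'/\omega$ at the three points. Its leading coefficient vanishes for every choice of points. Therefore

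$$
\psi'(\eta)=(\alpha_1+\alpha_2\eta)\,\omega(\eta)\tag{S10}
$$

for some non-zero vector $\alpha=(\alpha_1,\alpha_2,0)^\top$.

Next take four distinct values $\eta_i$, with rows of the same form. There is a non-zero vector $z$, unique up to scale, such that $\sum_iz_ix_i=0$, and none of its elements is zero. Use the proportions

$$
s_i=G(\eta_i)+\frac{\varepsilon z_i}{f_i\sigma(\eta_i)} .
$$

The point $(0,1,0)^\top$ is stationary for every $\varepsilon$. For small $\varepsilon$ it is the unique maximizer, because the maximizer stays in a neighbourhood on which $\ell$ is strictly concave. Differentiation gives $c=\mathcal I\alpha$ and

$$
J=\mathcal I-\varepsilon V,\qquad V=\sum_iz_i\frac{\sigma'(\eta_i)}{\sigma(\eta_i)}x_ix_i^\top .
$$

The derivative of (S9) at $\varepsilon=0$ yields $\alpha^\top V\mathcal I^{-1}e_3=0$ for all positive weights $f_i$.

The vector $\mathcal I^{-1}e_3$ is proportional to the coefficient vector of the monic quadratic orthogonal to $1$ and $\eta$ under the weights $f_i\omega(\eta_i)$. As all weights except $f_i$ and $f_j$ tend to zero, that quadratic tends to $(\eta-\eta_i)(\eta-\eta_j)$. These limits span the polynomials of degree at most two. Since $V$ does not depend on the weights, $V\alpha=0$, that is,

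$$
\sum_iz_i(\alpha_1+\alpha_2\eta_i)\frac{\sigma'(\eta_i)}{\sigma(\eta_i)}x_i=0 .
$$

By the uniqueness of $z$, the function $(\alpha_1+\alpha_2\eta)\sigma'(\eta)/\sigma(\eta)$ takes the same value at any four points, and so is constant.

If $\alpha_2\ne0$, evaluation at $-\alpha_1/\alpha_2$ shows that the constant is zero, so $\sigma'=0$. If $\alpha_2=0$, then $\sigma(\eta)=Ce^{\rho\eta}$ for some constants $C$ and $\rho$. Since $\sigma=(\operatorname{logit}G)'$ and $\operatorname{logit}G$ maps onto $\mathbb R$, we must have $\rho=0$. In both cases $\operatorname{logit}G$ is affine, and (S10) becomes $\phi'(t)=B_0+B\operatorname{logit}t$ for some $B_0$ and $B$.

Finally, return to the three-point data, for which every $h_i=1$. Inequality (S8) reads $\sum_i\chi(\eta_i)(\alpha_1+\alpha_2\eta_i)\le0$, where now $\chi=\sigma(1-2G)$. Letting the three points coalesce gives $(1-2t)\phi'(t)\le0$ for all $t\in(0,1)$. Hence $B_0=0$ and $B\ge0$, and $B>0$ because $\phi$ is not constant. The derivative of $D(t,1/2)$ is $\operatorname{logit}t$, so $G$ and $\phi$ are as in i). $\square$
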